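# Optimal rates for the stochastic approximation of convex risks with measurement errors

Claude

*Autonomous unpublished manuscript*

*Abstract*: We consider the minimization of a convex risk $\mathbb E\,\ell(\theta,X)$ over a compact convex subset of $\mathbb R^p$, when $X$ is observed with an additive error of known density. For every error density, every convex class of laws of $X$ and every such problem with bounded excess risk, we show that the minimax excess risk equals a two-point Hellinger modulus up to a factor $O(\log^* n)$, where $\log^*$ is the iterated logarithm and $p$ is fixed. The factor is $O(1)$ for moduli of power or logarithmic type. It cannot be removed from a bound that is uniform over problems, even for $p=2$. This extends the Donoho–Liu theory from linear functionals to convex optimization. For $X$ in a cube of $\mathbb R^d$, independent Laplace errors, and Lipschitz convex losses on subsets of the unit ball, we find the worst-case rate $\min\{(p/n)^{1/(4d)},n^{-1/(5d)},n^{-1/(4d+2)}\}$, with explicit estimators. For $d\ge3$, a Robbins–Monro recursion then optimizes faster than the law of $X$ can be estimated in Wasserstein distance. For linear quantile regression in the same model, the minimax rate is $n^{-1/(4d-1)}$.

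## 1 Introduction

Let
$$Y_i=X_i+\varepsilon_i,\qquad i=1,\dots,n,$$
where the $X_i$ have an unknown law $P$ on $\mathbb R^d$, the errors have a known density, and all these variables are independent. From $Y_1,\dots,Y_n$ we want to minimize
$$R_P(\theta)=\int\ell(\theta,x)\,P(dx),\qquad\theta\in\Theta\subset\mathbb R^p,$$
where $\ell$ is convex in $\theta$ and need not be smooth. Quantile regression and support vector machines are examples.

Slaoui (2016) estimated a distribution function under Laplace errors by inserting the deconvoluting kernel of Stefanski and Carroll (1990) in the scheme of Robbins and Monro (1951). His recursion corresponds to the loss $(\theta-\mathbf 1_{x\le x_0})^2/2$, but the construction applies to general convex losses. Let $K$ be the standard normal density on $\mathbb R^d$ and $h$ a bandwidth. For independent Laplace errors of scale $\sigma$, put
$$K^\varepsilon(u)=K(u)\prod_{j=1}^d\Big(1+\frac{\sigma^2}{h^2}(1-u_j^2)\Big),\qquad \ell^\varepsilon(\theta,y)=\int\ell(\theta,y-hu)K^\varepsilon(u)\,du .$$
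With $\partial\ell$ a subgradient in $\theta$ and $\gamma$ a stepsize, the algorithm is
$$\theta_i=\operatorname{Proj}_\Theta\Big(\theta_{i-1}-\gamma\int\partial\ell(\theta_{i-1},Y_i-hu)K^\varepsilon(u)\,du\Big).\tag{1}$$
Slaoui tuned his recursion and compared it with one nonrecursive competitor. We ask how well any procedure can minimize a convex risk from contaminated data, and when (1) reaches that limit.

For error-free data the answer is classical (Nemirovski and Yudin, 1983). With errors, optimal rates are known for distribution functions and quantiles of smooth laws (Fan, 1991; Dattner et al., 2011, 2016). Corrected losses were studied by Hong and Tamer (2003), by Wang et al. (2012) for quantile regression, and by Loustau and Marteau (2015) for classification under smoothness and margin conditions.

Two general theories are closest to ours. For a *linear functional* over a convex model, the minimax rate is given by the hardest two-point problem (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009; Polyanskiy and Wu, 2019). For general decision problems over convex models, Foster et al. (2022) and Chen et al. (2024) give bounds in terms of the decision-estimation coefficient. Their upper and lower bounds on the sample size differ by the logarithm of a covering number of the decision space, which for a net of $\Theta$ is of order $p\log n$. Zhu et al. (2016) introduced a related modulus for optimization with a noisy gradient oracle.

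We show that two points suffice for convex optimization, and that the worst-case loss of the two-point method, for fixed $p\ge2$, is exactly of order $\log^*n$. We then compute the rates for Laplace errors.

Section 2 states the general results and Section 3 treats Laplace errors. Section 4 concludes, and Section 5 contains the proofs.

## 2 Assumptions and main results

We use the following assumptions.

**(A1)** The errors have a known Lebesgue density $g$ on $\mathbb R^d$.

**(A2)** $P$ belongs to a convex set $\mathcal P$ of probability measures.

**(A3)** $\Theta\subset\mathbb R^p$ is compact and convex. For each $P\in\mathcal P$, the function $R_P$ is finite, convex and Lipschitz on $\Theta$. The Lipschitz constant may depend on $P$.

Nothing is assumed about the Fourier transform of $g$. Let $Q_P$ be the law of $Y_1$, and let $H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. Put
$$V(P)=\min_\Theta R_P,\qquad \Delta_P=R_P-V(P),\qquad B=\sup_{P,\theta}\Delta_P(\theta).$$
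The minimax excess risk is
$$\mathcal M_n=\inf_{\hat\theta}\sup_{P\in\mathcal P}\mathbb E_P\,\Delta_P\big(\hat\theta(Y_1,\dots,Y_n)\big).$$

**Definition 1.** The modulus of the problem is
$$\omega(t)=\sup\Big\{V\Big(\frac{P+P'}2\Big)-\frac{V(P)+V(P')}2:\ P,P'\in\mathcal P,\ H(Q_P,Q_{P'})\le t\Big\}.$$

The quantity maximized equals $\frac12\min_\Theta(\Delta_P+\Delta_{P'})$, the discrepancy used for lower bounds by Agarwal et al. (2012). We write $\log^*x$ for the number of times the logarithm must be applied to $x$ to reach a value at most $1$.

**Theorem 1 (Two-point characterization).** *Let (A1)–(A3) hold. Let $b_0\ge1$ and $b_k=\exp(b_{k-1})$. For all $n\ge1$ and $r\in\{0,1,\dots,\infty\}$,*
$$\frac18\,\omega(n^{-1/2})\le\mathcal M_n\le C\Big[\log(2p)\,\omega\Big(\sqrt{\frac{pb_0}n}\Big)+\sum_{k=1}^r\omega\Big(\frac1{b_k}\sqrt{\frac pn}\Big)+\frac B{b_{r+1}}\Big].\tag{2}$$
*Here $C$ is an absolute constant, and the last term is omitted when $r=\infty$.*

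**Corollary 1.** *Let (A1)–(A3) hold. With an absolute constant $C$,*
$$\mathcal M_n\le Cp\,\big(\log(2p)+\log^*n\big)\,\omega(n^{-1/2})+CBe^{-n}.\tag{3}$$
*For a fixed problem with $B<\infty$, this gives $\mathcal M_n=O(\omega(n^{-1/2})\log^*n)$. For a fixed problem, $\mathcal M_n\asymp\omega(n^{-1/2})$ as $n\to\infty$ in each of the following cases.*

1. *(Power type.) For some $a,c>0$, $\omega(ut)\le cu^a\omega(t)$ for all $u,t\in(0,1]$.*
2. *(Logarithmic type.) $B<\infty$ and, for some $c>0$, $\omega(t)\le c\,\omega(t^2)$ for all small $t$.*

The iterated logarithm in (3) is needed.

**Theorem 2 (Sharpness).** *There are absolute constants $c,C>0$ with the following property. For every large $n$ there is a problem satisfying (A1)–(A3), with $d=1$, $p=2$ and $\mathcal P$ the set of all laws on $[0,1]$, such that*
$$B\le C\sqrt n,\qquad\omega(n^{-1/2})\le C,\qquad\mathcal M_n\ge c\log^*n.$$
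*The error density and the set $\Theta$ depend on $n$.*

**Remark 1.** The proof of Theorem 1 uses (A1) only through the facts that $P\mapsto Q_P$ is affine and that the laws $Q_P$ are dominated. It therefore covers other known contamination mechanisms with these properties. The estimator comes from a minimax theorem and is not explicit.

## 3 Applications

In this section the coordinates of $\varepsilon$ are independent with density $e^{-|u|/\sigma}/(2\sigma)$, and $\mathcal P$ is the set of **all** laws on $[-1,1]^d$. We extend $\ell(\theta,\cdot)$ to $\mathbb R^d$ by reflection in the faces of the cube. Constants depend only on $d$ and $\sigma$, unless stated otherwise. The bandwidth and the stepsize may depend on the final sample size.

The corrected empirical risk is computed by the recursion
$$\widehat R_i=(1-i^{-1})\widehat R_{i-1}+i^{-1}\ell^\varepsilon(\cdot,Y_i).$$
We consider three estimators:

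- $\hat\theta^{(1)}$, the mean of the density on $\Theta$ proportional to $\exp(-n\gamma\widehat R_n)$;
- $\hat\theta^{(2)}$, a minimizer of $\widehat R_n$;
- $\hat\theta^{(3)}=n^{-1}\sum_{i=0}^{n-1}\theta_i$, the average of the iterates (1).

### 3.1 Lipschitz losses

Let $\mathcal L_p$ be the set of pairs $(\Theta,\ell)$ such that $\Theta$ is a compact convex subset of the Euclidean unit ball of $\mathbb R^p$, and $\ell$ is convex in $\theta$ and $1$-Lipschitz in each of $\theta$ and $x$.

**Theorem 3.** *Put $h_1=(p/n)^{1/(4d)}$, $h_2=n^{-1/(5d)}$ and $h_3=n^{-1/(4d+2)}$. Uniformly in $n,p\ge1$,*
$$\sup_{(\Theta,\ell)\in\mathcal L_p}\mathcal M_n\asymp\min\{h_1,h_2,h_3\}.$$
*If $h_j\le1$, the estimator $\hat\theta^{(j)}$ with bandwidth $h_j$, and with the stepsize given in the proof, has expected excess risk at most $Ch_j$.*

Thus the Robbins–Monro recursion is rate optimal over $\mathcal L_p$ when $d\ge2$ and $p\ge n^{1/(2d+1)}$.

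**Remark 2.** The proof also shows that no estimator of $P$ has worst-case $1$-Wasserstein risk of smaller order than $n^{-1/(5d)}$. For $d=1$ see Dedecker et al. (2015). When $d\ge3$, the rate $h_3$ of (1) is faster than this by a power of $n$, whatever $p$ is. For error-free data, Shalev-Shwartz et al. (2010) showed that convex optimization can be easier than uniform estimation of the risk.

### 3.2 Losses that are also convex in the data

Let $\rho_\tau(u)=u(\tau-\mathbf 1_{u<0})$ with $0<\tau<1$. Linear quantile regression, with errors in the response $w$ and in the $d-1$ covariates $z$, corresponds to
$$x=(z,w),\qquad\theta=(\alpha,\beta),\qquad\ell(\theta,x)=\rho_\tau(w-\alpha-\beta\cdot z),$$
with $\Theta$ the unit ball of $\mathbb R^d$. The linear model is not assumed to hold.

**Theorem 4.** *Let (A3) hold, let $\ell$ be convex and $1$-Lipschitz in $x$, and let $p\le n$. With $h=(p/n)^{1/(4d-1)}$ and the stepsize given in the proof,*
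$$\sup_P\mathbb E\,\Delta_P(\hat\theta^{(1)})\le C(p/n)^{1/(4d-1)}.$$
*For linear quantile regression, $\mathcal M_n\asymp n^{-1/(4d-1)}$, with constants depending also on $\tau$.*

For $d=1$ this is the estimation of a quantile under the check loss, and the rate is $n^{-1/3}$.

## 4 Conclusion

In fixed dimension, and for bounded excess risk, the accuracy with which a convex risk can be minimized from contaminated data is determined by pairs of laws, up to an iterated logarithm. For Laplace errors, deconvoluting kernels attain the optimal rates of Theorems 3 and 4 with no logarithmic loss.

Two questions remain. One is to find an explicit recursion that attains Theorem 1 for a general error law. The other is the cost of computing $\hat\theta^{(1)}$ and $\hat\theta^{(2)}$, since $\widehat R_n$ need not be convex.

## 5 Technical proofs

Integrals over $\Theta$ refer to Lebesgue measure on its affine hull. Let $\mathrm{JS}(Q,Q')$ be the average of the Kullback–Leibler divergences of $Q$ and $Q'$ from their midpoint. We use the convexity of $H^2$ and the standard inequalities
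$$H^2\le\mathrm{KL},\qquad H^2/4\le\mathrm{JS}\le H^2.$$
We also use Le Cam's inequality: if $H^2(Q,Q')\le1/n$, then
$$\int\min(dQ^{\otimes n},dQ'^{\otimes n})\ge\tfrac12\big(1-\tfrac1{2n}\big)^{2n}\ge\tfrac18.\tag{4}$$

A *random mixture* $A$ is a random element of the convex hull of finitely many members of $\mathcal P$. We write
$$\bar A=\mathbb EA,\qquad J(A)=V(\bar A)-\mathbb EV(A),\qquad I(A)=\mathbb E\,\mathrm{KL}(Q_A\|Q_{\bar A}).$$
Since $V$ is concave, $J(A)\ge0$. Mutual information is written $I(\cdot\,;\cdot)$.

We first state three lemmas. The first uses approximate convexity, in the spirit of Hyers and Ulam (1952).

**Lemma 1.** *For all $s,t>0$ and every random mixture $A$,*
$$\omega(s)\le\omega(t)\,(2+4s^2/t^2),\tag{5}$$
$$J(A)\le\omega(t)\Big(2\lceil\log_2(p+3)\rceil+\frac{4\min\{I(A),\log(p+3)\}}{t^2}\Big).\tag{6}$$

*Proof.* Assume $\omega(t)<\infty$ and take $\lambda>4\omega(t)/t^2$.

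First let $A$ equal $P_0$ or $P_1$, with probabilities $1-x$ and $x$. Put $P_x=(1-x)P_0+xP_1$, $Q_x=Q_{P_x}$ and $\varphi(x)=J(A)-\lambda I(A)$. The function $\varphi$ is continuous and vanishes at $0$ and $1$. Moreover,
$$\varphi(x)-\frac{\varphi(x-u)+\varphi(x+u)}2=V(P_x)-\frac{V(P_{x-u})+V(P_{x+u})}2-\lambda\,\mathrm{JS}(Q_{x-u},Q_{x+u}).$$
Suppose $\varphi$ has a positive maximum at $x$, so that the left side is nonnegative. Let $u_0=\min(x,1-x)$. If $H(Q_{x-u},Q_{x+u})=t$ for some $u\le u_0$, the right side is at most $\omega(t)-\lambda t^2/4<0$, which is impossible. By continuity, $H(Q_{x-u_0},Q_{x+u_0})\le t$. At $u=u_0$ the left side is at least $\varphi(x)/2$. Hence
$$J(A)-\lambda I(A)\le2\omega(t)$$
for every two-valued $A$. Taking equal weights and letting $\lambda\downarrow4\omega(t)/t^2$ gives (5).

If the values of $A$ are split into two groups, each of $J$ and $I$ is the sum of its value for the group mean and its average value within groups. Repeated halving gives
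$$J(A)-\lambda I(A)\le2\lceil\log_2m\rceil\,\omega(t)$$
when $A$ takes $m$ values.

Now let $A=\sum_iw_iP_i$ be general, and let $\theta_0$ minimize $R_{\bar A}$. Extend each $R_{P_i}$ to a finite convex function on $\mathbb R^p$. There are subgradients $g_i\in\partial R_{P_i}(\theta_0)$ such that $g_A=\sum_iw_ig_i$ satisfies $\langle\mathbb Eg_A,\theta-\theta_0\rangle\ge0$ on $\Theta$. By Carathéodory's theorem, some $A'$ with at most $p+3$ values gives the same mean as $A$ to the vector
$$\big(g_A,\ \Delta_A(\theta_0),\ \mathrm{KL}(Q_A\|Q_{\bar A})\big)\in\mathbb R^{p+2},$$
where $\bar A$ is held fixed. Then $\theta_0$ also minimizes $R_{\bar A'}$, so $J(A')=J(A)$. In addition,
$$I(A')\le\mathbb E\,\mathrm{KL}(Q_{A'}\|Q_{\bar A})=I(A),\qquad I(A')\le\log(p+3).$$
This proves (6). ∎

The second lemma is known; see Kalai and Vempala (2006).

**Lemma 2.** *Let $f$ be convex and continuous on $\Theta$, with minimum $0$. Put $Z(f)=\int_\Theta e^{-f}$ and $\mu_f=e^{-f}d\theta/Z(f)$. Then $Z(sf)\le s^{-p}Z(f)$ for $0<s\le1$, and $\int f\,d\mu_f\le p$.*

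*Proof.* If $f(\theta^*)=0$, then $f(\theta^*+s(\theta-\theta^*))\le sf(\theta)$. A change of variables gives the first claim. Differentiating it at $s=1$ gives the second. ∎

The third lemma is the key step. It produces a near-minimizer of $R_A$ that carries little information about $A$.

**Lemma 3.** *Let $A$ be a random mixture, and let $0<\delta\le1/2$, $0<s\le1$ and $t>0$. One can draw $U\in\Theta$ from $A$, using independent randomness, so that*
$$\mathbb E\Delta_A(U)\le4\delta J(A)+\omega(t)\Big(8+\frac{16sI(A)}{t^2}\Big),\qquad I(U;A)\le p\Big(1+\frac1\delta+\log\frac1{\delta s}\Big).$$

*Proof.* Write $J=J(A)$. If $J=0$, let $U$ be a fixed minimizer of $R_{\bar A}$. Otherwise put
$$A_u=(1-u)A+u\bar A,\qquad\eta=\delta s,\qquad T=\delta J/p.$$
Given $A$, draw $U$ from the density proportional to $\exp(-R_{A_\eta}/T)$.

A concave function on an interval that vanishes at both ends is at most twice its value at the midpoint. Apply this to $u\mapsto V(A_u)$ minus its chord on $[0,s]$. Since $H^2(Q_A,Q_{A_s})\le sH^2(Q_A,Q_{\bar A})$, we get
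$$V(A_\eta)\le(1-\delta)V(A)+\delta V(A_s)+2\omega_A,\qquad\omega_A=\omega\big(\sqrt s\,H(Q_A,Q_{\bar A})\big).$$
Also $\mathbb EV(A_s)\le V(\bar A)=\mathbb EV(A)+J$. By Lemma 2,
$$\mathbb ER_{A_\eta}(U)\le\mathbb EV(A_\eta)+pT\le\mathbb EV(A)+2\delta J+2\mathbb E\omega_A.$$
Since $R_{\bar A}(U)\ge V(\bar A)\ge\mathbb EV(A)$, the left side is at least $\mathbb EV(A)+(1-\eta)\mathbb E\Delta_A(U)$. By (5), $\mathbb E\omega_A\le\omega(t)(2+4sI(A)/t^2)$. As $\eta\le1/2$, the first claim follows.

For the second claim, put $f=\Delta_A/T$ and $\bar f=\Delta_{\bar A}/T$. Given $A$, the density of $U$ with respect to $\mu_{\eta\bar f}$ is at most
$$\frac{Z(\eta\bar f)}{\int e^{-f-\bar f}}\le\eta^{-p}\exp\Big(\int f\,d\mu_{\bar f}\Big),$$
by Lemma 2 and Jensen's inequality. Take logarithms and expectations. Since $\mathbb Ef=\bar f+p/\delta$ and $\int\bar f\,d\mu_{\bar f}\le p$, the claim follows. ∎

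### 5.1 Proof of Theorem 1 and Corollary 1

The lower bound follows from (4) and the identity after Definition 1.

For the upper bound, let $\Omega_n$ be the bracket in (2), and assume it is finite. We use minimax duality and the chain rule for information, as in Bubeck et al. (2015) and Russo and Van Roy (2016). Replacing the minimizer by a compressed version follows Dong and Van Roy (2018). The new step is to repeat the compression with Lemma 3 as data arrive.

*Step 1: reduction to Bayes risks.* Estimators form a convex, weakly compact subset of $L^2(\nu;\mathbb R^p)$, where $\nu$ is the standard Gaussian measure on $\mathbb R^{dn}$. For each $P$ the risk is convex and continuous on this set, and hence weakly lower semicontinuous. By the minimax theorem of Fan (1953), $\mathcal M_n$ is the supremum of the Bayes risks over finitely supported priors.

Fix such a prior, draw $P$ from it, and let $\mathcal F_m=\sigma(Y_1,\dots,Y_m)$. The Bayes risk after $m$ observations is
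$$\mathcal B_m=\mathbb EV(\mathbb E[P\mid\mathcal F_m])-\mathbb EV(P),$$
which is nonincreasing in $m$. We shall prove
$$\mathcal B_n\le\tfrac14\mathcal B_0+C\Omega_n.\tag{7}$$
It suffices to treat finite $r$, with $B$ replaced by its maximum over the support of the prior. That maximum is finite, so we can then let $r\to\infty$.

*Step 2: one compression.* Call a $\Theta$-valued variable $U$ an $(m,\kappa)$-*target* if

- $I(U;P\mid\mathcal F_m)\le\kappa$, and
- given $(P,U,\mathcal F_m)$, the later observations are independent with law $Q_P$.

Its error is $e(U)=\mathbb E\Delta_P(U)$.

Let $U$ be such a target and let $M\ge1$ be an integer. The chain rule and the data processing inequality give
$$\sum_{j=m}^{m+M-1}I(U;Y_{j+1}\mid\mathcal F_j)\le\kappa.$$
Choose $j$ whose term is at most $\kappa/M$, and put $A=\mathbb E[P\mid U,\mathcal F_j]$. By (A2), $A\in\mathcal P$. Let $J_j$ and $I_j$ be $J(A)$ and $I(A)$ computed conditionally on $\mathcal F_j$.

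Given $(U,\mathcal F_j)$, the observation $Y_{j+1}$ has law $Q_A$. Also
$$\mathbb EV(P)\le\mathbb EV(A)\le\mathbb ER_A(U)=\mathbb ER_P(U).$$
Therefore
$$\mathbb EI_j\le\kappa/M,\qquad\mathbb EJ_j\le\mathcal B_0,\qquad\mathcal B_j\le\mathbb EJ_j+e(U).\tag{8}$$

Apply Lemma 3 conditionally on $\mathcal F_j$, and call the resulting variable $U'$. It is drawn from $(A,\mathcal F_j)$ with fresh randomness. Hence $\mathbb ER_P(U')=\mathbb ER_A(U')$ and $I(U';P\mid\mathcal F_j)\le I(U';A\mid\mathcal F_j)$. So $U'$ is a $(j,\kappa')$-target, with
$$\kappa'=p\Big(1+\frac1\delta+\log\frac1{\delta s}\Big),\qquad e(U')\le e(U)+4\delta\mathcal B_0+\omega(t)\Big(8+\frac{16s\kappa}{Mt^2}\Big).\tag{9}$$

*Step 3: iteration.* Let $\theta_P$ minimize $R_P$. Draw $U_r$ uniformly from $\theta_P+(\Theta-\theta_P)/b_{r+1}$. By convexity, $e(U_r)\le B/b_{r+1}$. Comparison with the uniform law on $\Theta$ gives $I(U_r;P)\le pb_r$.

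Put $\kappa_k=41pb_k$, and note that $b_k\ge2^k$. Then $U_r$ is a $(0,\kappa_r)$-target. For $k=r,r-1,\dots,1$, obtain $U_{k-1}$ from $U_k$ by Step 2, with
$$M=\lceil n2^{-k-1}\rceil,\qquad\delta=2^{-k-4},\qquad s=b_k^{-4},\qquad t=b_k^{-1}\sqrt{p/n}.$$
With these choices,
$$\kappa'=p\big(1+2^{k+4}+(k+4)\log2+4b_{k-1}\big)\le\kappa_{k-1},\qquad\frac{s\kappa_k}{Mt^2}\le\frac{41\cdot2^{k+1}}{b_k}\le82.$$
Summing (9) gives
$$e(U_0)\le\frac B{b_{r+1}}+\frac{\mathcal B_0}4+C\sum_{k=1}^r\omega\big(b_k^{-1}\sqrt{p/n}\big).$$

Finally, apply (8) to $U_0$ with $M=\lceil n/2\rceil$. By (6) with $t=\sqrt{pb_0/n}$,
$$\mathbb EJ_j\le C\log(2p)\,\omega\big(\sqrt{pb_0/n}\big).$$
Each stage advances time by at most $M-1$, so the final index satisfies $j\le n\sum_{k\ge0}2^{-k-1}=n$. This proves (7).

*Step 4: removal of $\mathcal B_0$.* Apply (7) to the posterior after $\lfloor n/2\rfloor$ observations. This gives
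$$\mathcal B_n\le\tfrac14\mathcal B_{\lfloor n/2\rfloor}+C\Omega_{\lceil n/2\rceil}.$$
By (5), $\Omega_m\le6(n/m)\Omega_n$ for $1\le m\le n$. By (6), $\mathcal B_0\le Cn\Omega_n$. After $\lfloor\log_2n\rfloor+1$ iterations,
$$\mathcal B_n\le n^{-2}\mathcal B_0+C\sum_{i\ge0}4^{-i}2^i\,\Omega_n\le C\Omega_n.$$
This proves Theorem 1.

For (3), take $b_0=1$ and $r=\log^*n$, so that $b_{r+1}\ge e^n$, and use (5). If $\omega\equiv0$, then $\mathcal M_n=0$ by (2) with $r=\infty$. Otherwise (5) gives $\omega(n^{-1/2})\ge c/n$ for a fixed problem, so terms of order $B/n$ are absorbed. In the power case take $b_0=1$ and $r=\infty$. In the logarithmic case take $b_0=\log n$ and $r=0$, and note that $\sqrt{pb_0/n}\le n^{-1/4}$ for large $n$. ∎

### 5.2 Proof of Theorem 2

Let $L=c_0\sqrt n$, where $c_0$ is a large absolute constant. Let $q$ be the Laplace density of scale $L$, and set
$$S(y)=y^{-1/2}\mathbf 1_{[1/L,1]}(y),\qquad g=\Big(1-L^{-3/2}\!\int S\Big)q+L^{-3/2}S.$$
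Then $g$ is a density and $g\le2/L$.

Take $b_0=1$, and let $\phi$ interpolate linearly the values $\phi(b_k)=-k$. This function is convex and decreasing, with $|\phi'(a)|\le2/a$ and $|\phi+\log^*|\le1$. Put
$$\Theta=\{(a,z):1\le a\le L,\ 0\le z\le a\},\qquad\ell((a,z),x)=|z-ax|+\phi(a).$$
Clearly $B\le CL$. Let $D(P)=\max\{\min_m\mathbb E_P|X-m|,\,1/L\}$. Then
$$\phi(1/D(P))\le V(P)\le\phi(1/D(P))+1.\tag{10}$$
For the upper bound take $a=1/D(P)$. The lower bound follows from $|\phi'(a)|\le2/a$ and $u\ge2\log u$.

*The minimax risk is large.* For $x\in[0,1]$ write
$$g(\cdot-x)-q=E_x+L^{-3/2}S(\cdot-x),\qquad |E_x|\le Cq/L.$$
We have $q\ge c/L$ on $[0,2]$, and $\int S(y-x)S(y-x')\,dy\le\log(1/|x-x'|)+C$. Hence
$$n\int\frac{(g(\cdot-x)-q)(g(\cdot-x')-q)}q\le\frac C{c_0^2}\Big(1+\log\frac1{|x-x'|}\Big).$$
Let $P$ be the point mass at $x$, where $x$ is uniform on $[0,1/3]$ under one prior and uniform on $[2/3,1]$ under another. Under either prior, the $\chi^2$ divergence of the law of the sample from $q^{\otimes n}$ is at most
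$$\mathbb E\,(e/|x-x'|)^{C/c_0^2}-1,$$
where $x'$ is an independent copy of $x$. This is below $1/16$ when $c_0$ is large. The two laws of the sample are then within $1/4$ in total variation.

So under at least one of the priors, any estimator has $|\hat z/\hat a-x|\ge1/6$ with probability at least $3/8$. On this event its loss is at least $\min_a(a/6+\phi(a))\ge-C$, whereas $V(P)=\phi(L)$. Thus $\mathcal M_n\ge\frac38(\log^*n-C)$.

*The modulus is bounded.* Let $H(Q_P,Q_{P'})\le n^{-1/2}$. We claim that $V(P')\le V(P)+C$. Put $t=D(P)^{1/2}$ and $\Lambda=\log(1/t)$. By (10) we may assume $t\le1/8$. Let $m$ be a median of $P$, and define
$$\psi(y)=(y-m)^{-1/2}\mathbf 1_{[2t,1/2]}(y-m),\qquad k(x)=\int\psi(y)S(y-x)\,dy.$$

Under any law of $X$, $\mathbb E\psi(Y)^2\le2\Lambda/L$. The Cauchy–Schwarz inequality therefore gives
$$|\mathbb E_P\psi(Y)-\mathbb E_{P'}\psi(Y)|\le C\sqrt\Lambda\,L^{-3/2}.$$
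Also $\mathbb E\psi(x+\varepsilon)$ equals a constant plus $L^{-3/2}k(x)+O(L^{-2})$. Hence
$$|\mathbb E_Pk(X)-\mathbb E_{P'}k(X)|\le C\sqrt\Lambda.$$

Direct integration shows that $k(x)=\Lambda+O(1)$ for $|x-m|\le t$, and that $0\le k(x)\le\log(1/|x-m|)+C$ otherwise. By Markov's inequality, $P(|X-m|>t)\le t$. It follows that
$$\mathbb E_Pk(X)\ge\Lambda-C,\qquad\mathbb E_{P'}k(X)\le\Lambda+C-\tfrac\Lambda2\,P'(|X-m|>\sqrt t).$$
Thus $P'(|X-m|>\sqrt t)\le C/\sqrt\Lambda$, and so $D(P')\le C/\sqrt\Lambda$. This gives
$$\log^*(1/D(P'))\ge\log^*(1/D(P))-C,$$
and the claim follows from (10).

The law $Q_{(P+P')/2}$ is within $n^{-1/2}$ of both $Q_P$ and $Q_{P'}$. Applying the claim twice gives $\omega(n^{-1/2})\le C$. ∎

### 5.3 Proof of Theorem 3

Let
$$\mathcal D=\prod_{j=1}^d(1-\sigma^2\partial_j^2),\qquad\ell_h(\theta,x)=\int\ell(\theta,x-hu)K(u)\,du.$$
The operator $\mathcal D$ inverts convolution with $g$, and $\ell^\varepsilon=\mathcal D\ell_h$. Hence $\mathbb E\ell^\varepsilon(\theta,Y)=R_h(\theta)$, where $R_h(\theta)=\mathbb E\ell_h(\theta,X)$. The function $R_h$ is convex, and $|R_h-R_P|\le h\sqrt d$. For the upper bounds it is therefore enough to control the excess of $R_h$.

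The next lemma is a localized PAC-Bayesian bound in the style of Catoni (2007).

**Lemma 4.** *Suppose $\xi(\theta)=\ell^\varepsilon(\theta,Y)-R_h(\theta)$ satisfies $|\xi(\theta)|\le M$ and $\mathbb E\xi(\theta)^2\le v$ for all $\theta$, where $pM^2\le nv$. With $\gamma=\frac12\sqrt{p/(nv)}$,*
$$\mathbb ER_h(\hat\theta^{(1)})-\min R_h\le8\sqrt{pv/n}.$$

*Proof.* Put $f=n\gamma(R_h-\min R_h)$ and $\zeta=n\gamma(R_h-\widehat R_n)$. The law $\pi$ that defines $\hat\theta^{(1)}$ is proportional to $e^\zeta\mu_f$. Let $\kappa=\mathrm{KL}(\pi\|\mu_f)$. Jensen's inequality and the variational formula for relative entropy give
$$\kappa\le\int\zeta\,d\pi-\int\zeta\,d\mu_f,\qquad2\int\zeta\,d\pi\le\kappa+\log\int e^{2\zeta}d\mu_f.$$
Since $2\gamma M\le1$, we have $\mathbb Ee^{2\zeta(\theta)}\le e^{4n\gamma^2v}=e^p$. Also $\mathbb E\zeta(\theta)=0$. Hence $\mathbb E\kappa\le p$.

The variational formula and Lemma 2 now give
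$$\tfrac12\int f\,d\pi\le\kappa+\log\frac{Z(f/2)}{Z(f)}\le\kappa+p.$$
So $\mathbb E\int f\,d\pi\le4p$, and the convexity of $R_h$ finishes the proof. ∎

*The first estimator.* Since $\int K^\varepsilon=1$ and $\ell$ is Lipschitz in $x$,
$$|\ell^\varepsilon-\ell|\le h\int|u|\,|K^\varepsilon(u)|\,du\le Ch^{1-2d}.$$
The oscillation of $\ell(\theta,\cdot)$ is at most $2\sqrt d$. Lemma 4 therefore applies with $M=Ch^{1-2d}$ and $v=M^2$. The excess risk is at most $C(h+h^{1-2d}\sqrt{p/n})$, which is of order $h_1$ at $h=h_1$.

*The second estimator.* Expand the $4$-periodic function $\ell(\theta,\cdot)$ as $\sum_kc_k(\theta)e^{ik\cdot x}$, with $k\in\frac\pi2\mathbb Z^d$. The Lipschitz property gives $\sum_k|k|^2|c_k(\theta)|^2\le1$. Passing to $\ell^\varepsilon$ multiplies $c_k$ by $e^{-h^2|k|^2/2}\prod_j(1+\sigma^2k_j^2)$. By the Cauchy–Schwarz inequality,
$$\mathbb E\sup_\Theta|\widehat R_n-R_h|^2\le\frac Cn\sum_{k\ne0}|k|^{4d-2}e^{-h^2|k|^2}\le\frac{Ch^{2-5d}}n.$$
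At $h=h_2$ this is $Ch_2^2$.

*The third estimator.* Extend $\ell(\cdot,x)$ to a convex $1$-Lipschitz function on $\mathbb R^p$, and choose measurable subgradients. The integral in (1) has norm at most $G=\int|K^\varepsilon|\le Ch^{-2d}$. Its conditional mean is a subgradient of $R_h$ at $\theta_{i-1}$. If $\theta^*$ minimizes $R_h$ on $\Theta$, then
$$\mathbb E|\theta_i-\theta^*|^2\le\mathbb E|\theta_{i-1}-\theta^*|^2-2\gamma\,\mathbb E\big(R_h(\theta_{i-1})-R_h(\theta^*)\big)+\gamma^2G^2.$$
Sum over $i$, with $\gamma=2/(G\sqrt n)$. The expected excess of $R_h$ at $\hat\theta^{(3)}$ is at most $2G/\sqrt n$, which is at most $Ch_3$ at $h=h_3$.

*The lower bound.* Let $q_P$ be the density of $Q_P$. For $y_j\ge1$, and likewise for $y_j\le-1$, it depends on $y_j$ only through the factor $e^{-|y_j|/\sigma}$. Also $q_P\ge c$ on $[-2,2]^d$. Hence
$$H^2(Q_P,Q_{P'})\le C\int_{[-2,2]^d}(\sqrt{q_P}-\sqrt{q_{P'}})^2\le C\|q_P-q_{P'}\|_2^2.\tag{11}$$

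For a small constant $c_1$, put
$$h=c_1\min_jh_j,\qquad N=\lfloor1/h\rfloor^d,\qquad m=\min\{p,N,\lfloor h^{-2}\rfloor\}.$$
Then $nh^{4d}\le c_1^{4d}m$. Take $N$ disjoint open cubes of side $h$ in $[0,1]^d$, and form $m$ disjoint groups of $\lfloor N/m\rfloor$ cubes. Fix a nonzero $\chi\in C_c^\infty((0,1)^d)$ with integral zero. Define
$$\psi_j=c_2\,\mathcal D\sum_zh^{2d}\chi\Big(\frac{\cdot-z}h\Big),$$
where $z$ runs over the lower corners of the cubes in group $j$.

On each of these cubes, $\psi_j$ equals $c_2(-\sigma^2)^d(\partial_1^2\cdots\partial_d^2\chi)((\cdot-z)/h)+O(h^2)$. The $\psi_j$ have disjoint supports and integral zero. For small $c_2$ and $c_1$,
$$\|\psi_j\|_\infty\le2^{-d},\qquad\|\nabla\psi_j\|_\infty\le h^{-1},\qquad a:=\|\psi_j\|_2^2\ge\frac cm,\qquad\|\psi_j*g\|_2^2\le\frac{Ch^{4d}}m.$$

Take $\Theta=[-h,h]^m\times\{0\}^{p-m}$ and $\ell(\theta,x)=\sum_j\theta_j\psi_j(x)$. This pair belongs to $\mathcal L_p$. For $s\in\{-1,1\}^m$, let $P_s$ have density $2^{-d}+\sum_js_j\psi_j$ on $[-1,1]^d$. Then
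$$\Delta_{P_s}(\theta)=a\sum_{j=1}^m(h+s_j\theta_j).$$
By (11), sign vectors that differ in one place satisfy $H^2\le Ch^{4d}/m\le1/n$, once $c_1$ is small. Average over $s$ and apply (4) to each coordinate. This gives $\mathcal M_n\ge mah/8\ge ch$. ∎

For Remark 2, repeat the construction with $m=N$, $h=c_1h_2$ and $\Theta=[-h,h]^N$. The loss remains $1$-Lipschitz in $x$. For any estimator $\widehat P$, a minimizer of $R_{\widehat P}$ has excess risk at most $2W_1(\widehat P,P)$. Hence $\sup_P\mathbb EW_1(\widehat P,P)\ge ch_2$.

### 5.4 Proof of Theorem 4

*The upper bound.* Write
$$\ell^\varepsilon=\sum_{S\subset\{1,\dots,d\}}(-\sigma^2)^{|S|}\,\partial_S^2\ell_h,\qquad\partial_S^2=\prod_{j\in S}\partial_j^2.$$
Let $S$ be nonempty and fix $j\in S$. The Lipschitz property gives $|\partial_S^2\ell_h|\le Ch^{1-2|S|}$.

Along any line in direction $j$, convexity and the Lipschitz bound show that the second derivative of the reflected loss is a measure of total variation at most $8$ per period. The periodized density of $\varepsilon_j$ is bounded. So this second derivative, smoothed in direction $j$, has bounded mean absolute value under $\varepsilon_j$, uniformly over lines and shifts. Each of the other $|S|-1$ second derivatives falls on the kernel and costs a factor $Ch^{-2}$. Hence
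$$\mathbb E|\partial_S^2\ell_h(\theta,Y)|\le Ch^{2-2|S|},\qquad\mathbb E|\partial_S^2\ell_h(\theta,Y)|^2\le Ch^{3-4|S|}.$$

The term with $S$ empty has bounded oscillation. In Lemma 4 we may thus take $M=Ch^{1-2d}$ and $v=hM^2$. The condition $pM^2\le nv$ holds because $h\ge p/n$. The excess risk is at most
$$C\Big(h+\sqrt{ph^{3-4d}/n}\Big)\le Ch.$$
The quantile regression loss satisfies the assumptions after division by $\sqrt2$.

*The lower bound.* Let $u_0$ be the uniform density on $[-1,1]$. Choose $\chi\in C_c^\infty((-1,1))$ such that $|\chi^{(2d)}|\le1/4$ and $\chi^{(2d-1)}(2\tau-1)\ne0$, and put $u_1=u_0+\chi^{(2d)}$. The densities $u_0$ and $u_1$ have unique and distinct $\tau$-quantiles. Therefore $v(u)=\min_t\int\rho_\tau(e-t)u(e)\,de$ satisfies
$$\delta_0:=v\Big(\frac{u_0+u_1}2\Big)-\frac{v(u_0)+v(u_1)}2>0.$$

Let $\beta^*=(1/(2d),\dots,1/(2d))\in\mathbb R^{d-1}$ and $h\le1/2$. Under $P_i$, let $Z$ have a fixed density $a\in C_c^\infty((-1,1)^{d-1})$, and let $W=\beta^*\cdot Z+hE$, where $E$ is independent of $Z$ and has density $u_i$. For $d=1$ there is no $Z$.

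Conditioning on $Z$ shows that $V(P_i)=hv(u_i)$, and the same holds for the midpoint of $P_0$ and $P_1$. The quantity in Definition 1 is thus $h\delta_0$.

At the frequency $(\zeta,\xi)\in\mathbb R^{d-1}\times\mathbb R$, the Fourier transform of $P_1-P_0$ has modulus
$$|\hat a(\zeta+\xi\beta^*)|\,|h\xi|^{2d}\,|\hat\chi(h\xi)|.$$
Every coordinate of $\beta^*$ is nonzero, so the inequality $1+(x+y)^2\le2(1+x^2)(1+y^2)$ gives
$$\hat g(\zeta,\xi)\le C(1+\xi^2)^{-d}\big(1+|\zeta+\xi\beta^*|^2\big)^{d-1}.$$
Since $\hat a$ decreases rapidly, Plancherel's theorem and (11) give
$$H^2(Q_{P_0},Q_{P_1})\le Ch^{4d}\int|\hat\chi(h\xi)|^2\,d\xi\le Ch^{4d-1}.$$
Take $h=cn^{-1/(4d-1)}$ with $c$ small. Then $\omega(n^{-1/2})\ge h\delta_0$, and the lower bound of Theorem 1 completes the proof. ∎
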